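\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Small ball probabilities and maximum density for sums of randomly rotated matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We prove a Kolmogorov--Rogozin inequality for sums of independent real symmetric or complex Hermitian $N\times N$ matrices with fixed spectra and Haar distributed eigenvectors. Once the total spread of the spectra passes an explicit threshold, the mean eigenvalue distribution of the sum has a bounded density. As $N\to\infty$ the threshold is sharp and the bound is optimal up to an absolute factor. In particular, for large $N$ the matrix $A+UBU^*$ satisfies a Wegner estimate of optimal order at all energies and scales, provided that the concentration functions of the two spectra, at some fixed scale, add up to at most a constant less than one. For free convolutions we prove the corresponding inequality with the best constant.
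\end{abstract}

Throughout, $\mu$ is Lebesgue measure on the line, $\F$ is $\R$ or $\C$, and $N\geq2$. For a probability measure $\nu$ on $\R$, let $M(\nu)$ be the essential supremum of its density, with $M(\nu)=\infty$ if there is no density, and let
$$Q(\nu,\lambda)=\sup_{x\in\R}\nu\big((x,x+\lambda)\big)$$
be its concentration function. If $H$ is a random self-adjoint $N\times N$ matrix over $\F$ with eigenvalues $x_1\leq\dots\leq x_N$, we put
$$\nu_H(S)=\frac1N\,\E\,\#\{j: x_j\in S\}$$
and write $M(H)=M(\nu_H)$ and $Q(H,\lambda)=Q(\nu_H,\lambda)$. For a fixed matrix $A$, the number $Q(A,\lambda)$ is thus the largest proportion of eigenvalues in an open interval of length $\lambda$. A \emph{Haar matrix} is a uniformly distributed element of $O(N)$ if $\F=\R$ and of $U(N)$ if $\F=\C$. The letter $C$ denotes absolute constants, which may change from line to line.\\

We ask how large the maximum density $M$ of a sum of independent matrices can be when the spectra of the summands are given and their eigenvectors are uniformly random.\\

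For scalars there are two classical answers. Rogozin \cite{R87} showed that, subject to $M(\nu_i)\leq K_i$, uniform distributions maximize $M(\nu_1*\dots*\nu_n)$. This leads to the bound $C(\sum K_i^{-2})^{-1/2}$, see \cite{BC}. Ju\v skevi\v cius and Lee \cite{JL} extended the comparison to small ball probabilities in $\R^d$, and Madiman, Melbourne and Xu \cite{MMX} treated linear images and groups. For arbitrary distributions one has the Kolmogorov--Rogozin inequality \cite{R61}: if $0<\lambda_i\leq\lambda$, then
\begin{equation}\label{KR}
Q(\nu_1*\dots*\nu_n,\lambda)\leq\frac{C\lambda}{\sqrt V},\qquad\text{where}\quad V=\sum_{i=1}^n\lambda_i^2\big(1-Q(\nu_i,\lambda_i)\big).
\end{equation}
No density bound can be expected here, as the sum may lie on a lattice.\\

We show that for randomly rotated matrices this obstruction disappears. Although each spectrum is discrete, the right hand side of \eqref{KR} turns into a bound at every scale.

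\begin{theorem}\label{main}
Let $D,A_1,\ldots,A_n$ be fixed self-adjoint $N\times N$ matrices over $\F$, let $U_1,\ldots,U_n$ be independent Haar matrices, and let
$$H=D+U_1A_1U_1^*+\dots+U_nA_nU_n^*.$$
Given $0<\lambda_1,\ldots,\lambda_n\leq\lambda$, put $V=\sum\lambda_i^2(1-Q(A_i,\lambda_i))$. Then
\begin{equation}\label{main-ineq}
M(H)\leq\frac{C}{\sqrt V-(1+12/N)\lambda}
\end{equation}
whenever the denominator is positive.
\end{theorem}

\begin{corollary}\label{cor}
Let $U$ be a Haar matrix and let $H$ be as above.
\begin{enumerate}
\item[(i)] Let $A,B$ be self-adjoint with $Q(A,\lambda)+Q(B,\lambda)\leq1-\delta$, where $\delta>0$ and $N\geq60/\delta$. Then for every Borel set $S$ the expected number of eigenvalues of $A+UBU^*$ in $S$ is at most $CN\mu(S)/(\delta\lambda)$.
\item[(ii)] If $n\geq2$, $N\geq60$, $0<K_1\leq\dots\leq K_n$ and $Q(A_i,\frac1{4K_i})\leq\frac14$ for all $i$, then
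$$M(H)\leq C\big(K_2^{-2}+\dots+K_n^{-2}\big)^{-1/2}.$$
\item[(iii)] If $\sqrt V\geq(1+24/N)\lambda$, then for all $x\in\R$ and $\epsilon>0$
$$\Prob\big(\|(H-x)^{-1}\|_{\rm HS}\geq1/\epsilon\big)\leq\frac{CN\epsilon}{\sqrt V-\lambda}.$$
\end{enumerate}
\end{corollary}
\begin{proof}
In (i) the eigenvalues are distributed as those of $U_1AU_1^*+U_2BU_2^*$, and $\sqrt{1+\delta}-1-12/N\geq\delta/5$. For (ii) take $\lambda_i=1/(4K_i)$ when $i\geq2$, and $\lambda_1=\lambda=\lambda_2$. Then $V\geq\frac34\sum\lambda_i^2\geq\frac32\lambda^2$, so the denominator in \eqref{main-ineq} is at least $\sqrt V/50$. The probability in (iii) is at most $\E\sum_j\min\{1,\epsilon^2(x_j-x)^{-2}\}\leq4N\epsilon M(H)$.
\end{proof}

To see that Theorem~\ref{main} is of the right order, let $D=0$, let the $A_i$ be projections of rank one and let $\lambda_i=\lambda=1$, so that $V=n/N$. If $V<1$, then $\nu_H$ has an atom at zero. If $N\to\infty$ and $V\to c>1$, then $\nu_H$ converges to a Marchenko--Pastur law \cite{MP}, whose maximum density is
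$$\frac{\sqrt c}{\pi(c-1)}\geq\frac1{2\pi(\sqrt c-1)}.$$
Since $M$ is lower semicontinuous under weak convergence, the threshold in \eqref{main-ineq} is asymptotically sharp, and above it only the constant can be improved. Some correction for finite $N$ is needed. Three such projections of $\R^2$ give $V=3/2$ and eigenvalues $\frac12(3\pm r)$, where $r$ is the length of a planar random walk with three unit steps, and $r$ has an unbounded density \cite{BSWZ}.

We do not determine the best constant or the extremal spectra for finite $N$. When $N\to\infty$, sums of randomly rotated matrices are described by the free convolution $\boxplus$ \cite{V}, and there we can find the constant.

\begin{theorem}\label{free}
Let $\nu_1,\ldots,\nu_n$ be probability measures on $\R$, let $0<\lambda_i\leq\lambda$, and define $V$ as in \eqref{KR}. If $\sqrt V>\lambda$, then
$$M(\nu_1\boxplus\dots\boxplus\nu_n)\leq\frac{\sqrt2}{\pi}\cdot\frac1{\sqrt V-\lambda}.$$
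Neither the factor $\sqrt2/\pi$ nor the coefficient $1$ of $\lambda$ can be decreased.
\end{theorem}

Bounds on $M(H)$ are known as Wegner estimates \cite{W}. Aizenman, Peled, Schenker, Shamis and Sodin \cite{APSSS} proved one of optimal order for a fixed matrix plus a GOE or GUE matrix. For $A+UBU^*$, the local laws of Kargin \cite{Kar} and of Bao, Erd\H os and Schnelli \cite{BES} count eigenvalues in short intervals, down to length $N^{-1+\epsilon}$ in the latter work, and Che and Landon \cite{CL} found the limiting statistics at scale $1/N$. These results are more precise than ours where they apply, but they need regularity assumptions and do not cover arbitrarily small sets. Rudelson and Vershynin \cite{RV} proved small ball bounds, with polynomial losses in $N$, for the least singular value of $D+U$. In the free setting the threshold in Corollary~\ref{cor}(i) is familiar from the description of atoms by Bercovici and Voiculescu \cite{BV} and from Belinschi's qualitative criterion for a bounded density \cite{Bel}.\\

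The rearrangement argument of \cite{JL} is not available for Theorem~\ref{main}. The summands are singular as random vectors, and the matrices with an eigenvalue in a given interval form a set of infinite volume. Instead we rotate some of the summands along a random circle in the group. On such a circle a given number is an eigenvalue at most four times, while an eigenvalue moves slowly only if its eigenvector is nearly a common eigenvector of all the summands. Counting crossings in this way is the idea behind Crofton's formula; Kane \cite{Kane} used it similarly to bound Gaussian surface area. It then remains to rule out approximate common eigenvectors.

We first define the circle. If $\F=\C$, let $Z=ivv^*$, where $v$ is a uniform unit vector. If $\F=\R$, let $Z=vw^T-wv^T$, where $(v,w)$ is a uniform orthonormal pair. Let $\rho\in\{1,2\}$ be the rank of $Z$. For fixed $\phi,\xi\in\F^N$ we have
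\begin{align}
\E|\re\langle Z\phi,\xi\rangle|&\leq\frac2N|\phi||\xi|,\label{upper}\\
\E|\re\langle Z\phi,\xi\rangle|&\geq\frac{\rho}{2N}|\phi||\xi|\qquad\text{if }\langle\phi,\xi\rangle=0.\label{lower}
\end{align}
The first bound follows from the Cauchy--Schwarz inequality. In the second we may take $\phi=e_1$ and $\xi=e_2$. If $\F=\C$, then $2\im(v_1\bar v_2)$ has the law of $|v_1|^2-|v_2|^2$. Writing the $|v_j|^2$ as independent exponentials divided by their sum, we find that its mean modulus is $1/N$. If $\F=\R$, apply Gram--Schmidt to an $N\times2$ Gaussian matrix. This gives $\E|v_1w_2-v_2w_1|\cdot\E\chi_N\,\E\chi_{N-1}=\E\chi_2\,\E\chi_1$, where $\chi_j$ is the length of a standard Gaussian vector in $\R^j$. As $\E\chi_j\,\E\chi_{j-1}=j-1$, the expectation in \eqref{lower} is $1/(N-1)$.

Take $Z$ independent of the $U_i$ and let $R_\theta=e^{\theta Z}$, which has period $2\pi$. Given $J\subset\{1,\ldots,n\}$, put $U_i^\theta=R_\theta U_i$ for $i\in J$ and $U_i^\theta=U_i$ otherwise. A quantity built from the $U_i$ carries the superscript $\theta$ when it is built from the $U_i^\theta$ instead. For each fixed $\theta$, the $U_i^\theta$ are independent Haar matrices and are independent of $Z$.

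Finally, write $X_i=U_iA_iU_i^*$, and for a set of indices $I$ let
$$\sigma_I=\min_{|\psi|=1}\ \min_{c_i\in\R}\Big(\sum_{i\in I}|(X_i-c_i)\psi|^2\Big)^{1/2},\qquad\sigma=\sigma_{\{1,\ldots,n\}}.$$
Thus $\sigma=0$ exactly when the $X_i$ have a common eigenvector.

\begin{theorem}\label{crofton}
For all self-adjoint $A_1,\ldots,A_n$ we have
$$M(X_1+\dots+X_n)\leq2\max_J\,\E\sup_\theta\frac1{\sigma^\theta}.$$
\end{theorem}
\begin{proof}
We may assume that the right hand side is finite. Fix $J$ and let $H=A+B$, where $A=\sum_{i\notin J}X_i$ and $B=\sum_{i\in J}X_i$. Then $H^\theta=A+R_\theta BR_\theta^*$. With $\zeta=e^{i\theta}$ we have
$$R_\theta=1+(\zeta-1)P_++(\zeta^{-1}-1)P_-,$$
where $P_\pm$ are complex projections of rank at most one, and $P_-=0$ if $\F=\C$. In the matrix
$$(H^\theta-x)R_\theta=(A-x)R_\theta+R_\theta B$$
the coefficients of $\zeta$ and $\zeta^{-1}$ therefore have rank at most two. Its determinant is a linear combination of $\zeta^{-2},\ldots,\zeta^2$, without negative powers if $\F=\C$. Unless $x$ is an eigenvalue of $H$, the determinant is not identically zero, so it has at most $2\rho$ zeros $\theta\in[0,2\pi)$, counted with multiplicity. The eigenvalues $x_j^\theta$ are Lipschitz in $\theta$, so an eigenvalue of multiplicity $k$ at $x$ produces a zero of order at least $k$. Hence, for all but finitely many $x$, at most $2\rho$ pairs $(j,\theta)$ satisfy $x_j^\theta=x$. By the change of variables formula, every Borel set $S$ satisfies
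\begin{equation}\label{count}
\sum_j\int_0^{2\pi}\mathbf 1_S(x_j^\theta)\Big|\frac{dx_j^\theta}{d\theta}\Big|\,d\theta\leq2\rho\,\mu(S).
\end{equation}

Let $\psi_j$ be a unit eigenvector for $x_j$, chosen measurably in $H$, and put
$$\xi_{ij}=X_i\psi_j-\langle X_i\psi_j,\psi_j\rangle\psi_j.$$
These vectors are orthogonal to $\psi_j$, and they satisfy $\sum_i\xi_{ij}=0$ and $\sum_i|\xi_{ij}|^2\geq\sigma^2$. By Rellich's theorem the eigenvalues and eigenvectors of $H^\theta$ can be arranged in analytic branches. Away from the finitely many $\theta\in[0,2\pi]$ where distinct eigenvalue branches meet, first order perturbation theory gives
$$\frac{dx_j^\theta}{d\theta}=\big\langle(ZB^\theta-B^\theta Z)\psi_j^\theta,\psi_j^\theta\big\rangle=-2\re\Big\langle Z\psi_j^\theta,\sum_{i\in J}\xi_{ij}^\theta\Big\rangle,$$
where we used $Z^*=-Z$. Now insert the weight $1/\sigma^\theta$ in \eqref{count} and take expectations. For each fixed $\theta$ we can average over $Z$ first, keeping the $U_i^\theta$ fixed, and use \eqref{lower}. We obtain
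\begin{equation}\label{weighted}
\frac1N\,\E\sum_j\mathbf 1_S(x_j)\,\frac1\sigma\Big|\sum_{i\in J}\xi_{ij}\Big|\leq\frac{\mu(S)}\pi\,\E\sup_\theta\frac1{\sigma^\theta}.
\end{equation}

It remains to average over all sets $J$. Since $\sum_i\xi_{ij}=0$, the sum over a uniformly random $J$ equals $W/2$, where $W=\sum_i\varepsilon_i\xi_{ij}$ with independent uniform signs $\varepsilon_i$. We have $\E_\varepsilon|W|^4\leq3(\E_\varepsilon|W|^2)^2$, so H\"older's inequality gives $\E_\varepsilon|W|\geq\sigma/\sqrt3$. The average of the left hand side of \eqref{weighted} is therefore at least $\nu_H(S)/(2\sqrt3)$, and $2\sqrt3/\pi<2$.
\end{proof}

To estimate $\sigma$ we first consider sums of random projections. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

\begin{lemma}\label{projections}
Let $k,m$ be integers with $6\leq k\leq4m\leq4N$, and let $\Pi_i$, $i\in I$, be fixed orthogonal projections of $\F^N$. Suppose that one of them, $\Pi_o$, has a kernel of dimension $m$, and that the ranks of the others add up to at least $m+k-1$. Let $s\geq0$ be the square root of the least eigenvalue of $\sum_{i\in I}U_i\Pi_iU_i^*$. Then for every $J$
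$$\Big\|\sup_\theta\frac1{s^\theta}\Big\|_{k/3}\leq\frac{C\sqrt{Nm}}k.$$
\end{lemma}
\begin{proof}
Write $P_i=U_i\Pi_iU_i^*$. By shrinking the projections we may assume that the ranks for $i\ne o$ add up to exactly $r=m+k-1\leq5m$. Conjugation of the sum by $R_{-\theta}$ replaces $J$ by its complement and $\theta$ by $-\theta$, so we may also assume that $o\notin J$.

Let $G$ be an $N\times r$ matrix over $\F$, independent of $P_o$ and $Z$, whose real components are independent standard Gaussians. Split its columns into blocks $G_i$ and realize $P_i$, for $i\neq o$, as the projection onto the range of $G_i$. Let $G_J$ consist of the blocks with $i\in J$ and $G_{J^c}$ of the others. Then $G^\theta$ is obtained by multiplying $G_J$ by $R_\theta$. Put
$$g=\|G_J\|+\|G_{J^c}\|,\qquad t=\min\{|G^*\phi|:\phi\in\ker P_o,\ |\phi|=1\},\qquad h=g/t.$$
Note that $h\geq1$ and that $g^\theta=g$. Write a unit vector as $\psi=\phi+P_o\psi$ with $\phi\in\ker P_o$. Since $|G_i^*\psi|\leq g|P_i\psi|$, we have
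$$1\leq|\phi|+|P_o\psi|\leq\frac{|G^*\psi|+g|P_o\psi|}t+|P_o\psi|\leq3h\Big(\sum_{i\in I}|P_i\psi|^2\Big)^{1/2}.$$
The same holds for each $\theta$, so $1/s^\theta\leq3h^\theta$.

Next we bound the moments of $h$. The variable $t$ is distributed as the least singular value of an $m\times r$ Gaussian matrix, and we recall the estimate of Edelman \cite{E} and Chen and Dongarra \cite{CD}. Let $\gamma=1/2$ if $\F=\R$ and $\gamma=1$ if $\F=\C$, and let $a=\gamma k$. The halved squares of the singular values have joint density
$$\frac1{z_m(a)}\prod_jy_j^{a-1}e^{-y_j}\prod_{i<j}|y_i-y_j|^{2\gamma},\qquad z_m(a)=\prod_{j=0}^{m-1}\frac{\Gamma(a+j\gamma)\Gamma(1+\gamma+j\gamma)}{\Gamma(1+\gamma)},$$
see \cite{F}. If $y_1$ is the smallest, then $|y_j-y_1|\leq y_j$. Hence
\begin{align*}
\Prob(t^2/2\leq y)&\leq\frac{m\,z_{m-1}(a+2\gamma)}{a\,z_m(a)}\,y^a\\
&=\frac{\Gamma(\gamma)\Gamma(a+m\gamma)}{\Gamma(m\gamma)\Gamma(a+1)\Gamma(a+\gamma)}\,y^a\leq\Big(\frac{Cmy}{k^2}\Big)^a,
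\end{align*}
by Stirling's formula and the bound $\Gamma(a+m\gamma)/\Gamma(m\gamma)\leq(a+m\gamma)^a\leq(5m)^a$. As $2a\geq k$, this gives $\Prob(t\leq u)\leq(C\sqrt m\,u/k)^k$ for all $u>0$, and so $\|1/t\|_{3k/4}\leq C\sqrt m/k$. Since $r\leq5N$ and $k\leq4N$, Gaussian concentration for the operator norm gives $\|g\|_{3k/2}\leq C\sqrt N$. By H\"older's inequality,
\begin{equation}\label{moment}
\|h\|_{k/2}\leq L,\qquad\text{where}\quad L=C\sqrt{Nm}/k.
\end{equation}

Finally we pass to the supremum. The function $\theta\mapsto t^\theta$ is Lipschitz. At a point $\theta$ where it is positive and differentiable, let $\phi$ be a minimizer in its definition and let $u=(G^\theta)^*\phi/t^\theta$. The function $\theta'\mapsto|(G^{\theta'})^*\phi|$ touches $t^{\theta'}$ from above at $\theta$, so
$$\frac{dt^\theta}{d\theta}=-\re\langle Z\phi,G_J^\theta u_J\rangle,$$
where $u_J$ consists of the coordinates of $u$ that belong to $G_J$. Here $|G_J^\theta u_J|\leq g$. We can choose $\phi$ measurably in $(G^\theta,P_o)$, and for fixed $\theta$ this pair is independent of $Z$. By \eqref{upper}, the right hand side has conditional mean modulus at most $2g/N$ given this pair.

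Let $p=k/3$ and $f(\theta)=\min\{h^\theta,T\}^p$, where $T>1$. This function is Lipschitz, and $|f'|\leq p(h^\theta)^{p+1}g^{-1}|dt^\theta/d\theta|$ almost everywhere on $\{h^\theta<T\}$, while $f'=0$ almost everywhere outside this set. We have $\sup f\leq f(0)+\int_0^{2\pi}|f'|$ and $p+1\leq k/2$, so \eqref{moment} yields
$$\E\sup f\leq\E h^p+\frac{4\pi p}N\,\E h^{p+1}\leq L^p\Big(1+\frac{4\pi pL}N\Big)\leq CL^p.$$
Letting $T\to\infty$ proves the lemma.
\end{proof}

The minimum over the centres $c_i$ in the definition of $\sigma_I$ is handled by a union bound. Some care is needed to keep the threshold.

\begin{lemma}\label{uncertainty}
Let $\ell>0$ and $24/N\leq\delta\leq13$. If $\sum_{i\in I}(1-Q(A_i,\ell))\geq1+\delta$, then for every $J$
$$\E\sup_\theta\frac1{\sigma_I^\theta}\leq\frac C{\delta\ell}.$$
\end{lemma}
\begin{proof}
Put $d=\delta N$ and $m_i=NQ(A_i,\ell)$, and let $o\in I$ be an index with the least $m_i$. Given a collection $\mathcal P=(\Pi_i)$ of fixed projections indexed by a subset of $I\setminus\{o\}$, let $Y(\mathcal P)^{-2}$ be the infimum, over $\theta$ and $c\in\R$, of the least eigenvalue of
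$$\frac{16}{\ell^2}(X_o^\theta-c)^2+\sum_iU_i^\theta\Pi_i(U_i^\theta)^*.$$
We claim that if $k$ is an integer with $6\leq k\leq4N$ and the ranks in $\mathcal P$ add up to at least $m_o+2k$, then
\begin{equation}\label{claim}
\|Y(\mathcal P)\|_{k/3}\leq CN/k.
\end{equation}
Indeed, let $m=\min\{N,m_o+k\}$, so that $k\leq4m$, and fix an eigenbasis of $A_o$. For each integer $j$ take the set of basis vectors with eigenvalues in $(j\ell/2,j\ell/2+\ell)$, discarding empty sets. Each set has at most $m$ elements, and their sizes add up to at most $2N$. As long as two sets have size at most $m/2$, replace them by their union. This leaves at most $4N/m+1\leq5N/m$ sets, which we enlarge to size exactly $m$. Every interval $(c-\ell/4,c+\ell/4)$ lies in one of the intervals above. Hence for every $c$ we have $(A_o-c)^2\geq(\ell/4)^2\Pi_o$, where $\Pi_o$ is the projection whose kernel is spanned by one of our sets. By Lemma~\ref{projections}, with $p=k/3\geq2$,
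$$\E\,Y(\mathcal P)^p\leq\frac{5N}m\Big(\frac{C\sqrt{Nm}}k\Big)^p\leq5\Big(\frac{CN}k\Big)^p,$$
which proves \eqref{claim}.

For $i\in I\setminus\{o\}$ let $b_i$ be a median of $\nu_{A_i}$. Consider the spectral projections of $A_i$ for the three sets
$$\{x:|x-b_i|\geq\ell/2\},\qquad(-\infty,b_i],\qquad[b_i,\infty).$$
The first has rank at least $N-m_i$. The other two, which we call \emph{halves}, have rank at least $N/2$. For every $c$, one of the three satisfies $(A_i-c)^2\geq(\ell/4)^2\Pi_i$: we take the first if $|c-b_i|\leq\ell/4$, and otherwise the half away from $c$.

All three have rank at least $r_i=\min\{N-m_i,N/2\}$, and
\begin{equation}\label{ranks}
\sum_{i\in I\setminus\{o\}}r_i\geq m_o+d/2.
\end{equation}
To see this, recall that $\sum_{i\ne o}(N-m_i)\geq m_o+d$ by hypothesis. This settles the case where $r_i=N-m_i$ for all $i$. Otherwise some $j\neq o$ has $2r_j=N\geq(N-m_j)+m_o$, and \eqref{ranks} follows since $2r_i\geq N-m_i$ for all $i$.

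Let $I'\subset I\setminus\{o\}$ be a minimal set for which \eqref{ranks} still holds. Then $r_i\geq1$ on $I'$ and $\sum_{I'}r_i\leq m_o+d/2+N/2\leq8N$. In particular $|I'|\leq8N$. Call $i\in I'$ \emph{light} if $r_i<N/4$, so that at most $32$ indices are not light. A \emph{selection} is a choice $\mathcal P$ of one of the three projections for each $i\in I'$. By construction,
$$\sup_\theta\frac1{\sigma_I^\theta}\leq\frac4\ell\max_{\mathcal P}Y(\mathcal P),$$
where the maximum is over all selections.

At most $3^{32}$ selections use no half at a light index. Applying \eqref{claim} with $k=\lfloor d/4\rfloor$ shows that the maximum of $Y$ over these has expectation at most $CN/d$.

Every other selection has total rank at least $m_o+d/2+N/4$. If it uses $16$ or more halves at light indices, keep $16$ of these and delete its other projections. This can only increase $Y$, and the total rank is still at least $8N\geq m_o+d/2+N/4$. We are left with at most $CN^{16}$ collections. To each we apply \eqref{claim} with $k=\lfloor d/4+N/8\rfloor$, which lies between $\max\{6,N/8\}$ and $4N$. The maximum of $Y$ over these collections has expectation at most
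$$(CN^{16})^{3/k}\,\frac{CN}k\leq C.$$
Since $N/d=1/\delta\geq1/13$, the lemma follows.
\end{proof}

Theorem~\ref{main} is obtained by applying Lemma~\ref{uncertainty} at several scales.
\begin{proof}[Proof of Theorem~\ref{main}]
Conjugating $D$ by a further independent Haar matrix does not change $\nu_H$, and including $D$ among the $A_i$ does not decrease $V$. So we may assume that $D=0$. Define $\eta\geq0$ by $1/\eta=\max_J\E\sup_\theta1/\sigma^\theta$. By Theorem~\ref{crofton} it suffices to show that
\begin{equation}\label{goal}
\sqrt V\leq(1+12/N)\lambda+C\eta.
\end{equation}

Let $q_i=1-Q(A_i,\lambda_i)$. List the indices with $q_i>0$ so that $\lambda_1\geq\lambda_2\geq\cdots$, and put $\tau_i=q_1+\dots+q_i$. Define a non-increasing function on $(0,\infty)$ by $\Lambda=\lambda_i$ on $(\tau_{i-1},\tau_i]$ and $\Lambda=0$ beyond the last $\tau_i$. Then $V=\int_0^\infty\Lambda^2$. Note that $1-Q(A_i,\ell)\geq q_i$ whenever $\ell\leq\lambda_i$.

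Suppose that $24/N\leq\delta\leq13$ and $\ell=\Lambda(1+\delta)>0$. Lemma~\ref{uncertainty} applies to the set of indices with $\lambda_i\geq\ell$, and $\sigma\geq\sigma_I$ for every $I$. Hence $\Lambda(1+\delta)\leq C\eta/\delta$ throughout this range of $\delta$, and
$$\int_{1+24/N}^{14}\Lambda^2\leq\int_0^\infty\min\{\lambda,C\eta/\delta\}^2\,d\delta=2C\lambda\eta.$$

Next consider the integers $j\geq1$ with $\ell_j=\Lambda(14j)>0$, if there are any. The sets $I_j=\{i:14(j-1)<\tau_i\leq14j\}$ are disjoint. On $I_j$ we have $\lambda_i\geq\ell_j$, and $\sum_{I_j}q_i\geq13$ because each $q_i\leq1$. Lemma~\ref{uncertainty} with $\delta=12$ gives $\E\sup_\theta\ell_j/\sigma_{I_j}^\theta\leq C$. Put $\Sigma=\sum_j\ell_j^2$. Since $\sigma^2\geq\sum_j\sigma_{I_j}^2$, the convexity of $x^{-1/2}$ yields
$$\frac{\sqrt\Sigma}{\sigma^\theta}\leq\Big(\sum_j\frac{\ell_j^2}\Sigma\Big(\frac{\sigma_{I_j}^\theta}{\ell_j}\Big)^2\Big)^{-1/2}\leq\sum_j\frac{\ell_j^2}\Sigma\cdot\frac{\ell_j}{\sigma_{I_j}^\theta}.$$
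Taking suprema and expectations, we get $\sqrt\Sigma\leq C\eta$. After enlarging $C$, this gives $\int_{14}^\infty\Lambda^2\leq14\Sigma\leq C^2\eta^2$.

Adding the contributions of the three ranges, we find that
$$V\leq(1+24/N)\lambda^2+2C\lambda\eta+C^2\eta^2\leq\big((1+12/N)\lambda+C\eta\big)^2,$$
which is \eqref{goal}.
\end{proof}

For Theorem~\ref{free} we use analytic subordination \cite{Bi,BB,CG}. Write $G_\nu(z)=\int(z-x)^{-1}d\nu(x)$. If $\nu=\nu_1\boxplus\dots\boxplus\nu_n$ and $\im z>0$, then there are points $\omega_1,\ldots,\omega_n$ in the upper half-plane such that
\begin{equation}\label{subordination}
G_{\nu_i}(\omega_i)=G_\nu(z)\quad\text{for all }i,\qquad\omega_1+\dots+\omega_n=z+\frac{n-1}{G_\nu(z)}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{free}]
Fix $z$, and put $w=G_\nu(z)$, $\eta=1/|w|$ and $a_i=\int|\omega_i-x|^{-2}d\nu_i(x)$. Then $a_i\geq|w|^2$ and $-\im w=a_i\im\omega_i$. Taking imaginary parts in the second identity of \eqref{subordination} gives
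\begin{equation}\label{budget}
\sum_{i=1}^n\Big(1-\frac{|w|^2}{a_i}\Big)\leq1.
\end{equation}
Let $c_i=\bar w/a_i$, so that $|c_i|\leq\eta$, and let $b_i=\re(\omega_i-c_i)$. The function $F(u)=u^2/(u+\eta)^2$ increases from $0$ to $1$ on $[0,\infty)$. Expanding the square and then using the triangle inequality, we get
$$1-\frac{|w|^2}{a_i}=\int\Big|\frac{\omega_i-c_i-x}{\omega_i-x}\Big|^2d\nu_i(x)\geq\int F(|x-b_i|)\,d\nu_i(x).$$
If $u,u'\geq0$ and $u+u'=\lambda_i$, the Cauchy--Schwarz inequality gives
$$F(u)+F(u')\geq\frac{\lambda_i^2}{(u+\eta)^2+(u'+\eta)^2}\geq\kappa_i,\qquad\text{where}\quad\kappa_i=\frac{\lambda_i^2}{(\lambda+\sqrt2\eta)^2}.$$
Consequently $F^{-1}(y)+F^{-1}(\kappa_i-y)\leq\lambda_i$ for $0<y<\kappa_i$, and so
$$\nu_i\{x\leq b_i-F^{-1}(y)\}+\nu_i\{x\geq b_i+F^{-1}(\kappa_i-y)\}\geq1-Q(\nu_i,\lambda_i).$$
Integration over $y$ yields $\int F(|x-b_i|)\,d\nu_i(x)\geq\kappa_i(1-Q(\nu_i,\lambda_i))$. By \eqref{budget} we conclude that $V\leq(\lambda+\sqrt2\eta)^2$, that is,
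$$|G_\nu(z)|\leq\frac{\sqrt2}{\sqrt V-\lambda}.$$
The bound on $M(\nu)$ follows by Stieltjes inversion.

For sharpness, let each $\nu_i$ be uniform on $\{-1,1\}$ and take $\lambda_i=\lambda=2$, so that $V=2n$. Then $\nu$ is the Kesten--McKay law, whose density at zero is $\sqrt{n-1}/(\pi n)$. As $n\to\infty$ this is asymptotic to $\sqrt2/(\pi\sqrt V)$. Finally, let $n=1$, let $\nu_1$ be uniform on $\{1,\ldots,k\}$ and take $\lambda_1=\lambda=1$. Then $V=1-1/k$ and there is no density, so the coefficient of $\lambda$ cannot be decreased.
\end{proof}

\end{document}
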